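# SECOND-ORDER STATIONARITY WITHOUT CONSTRAINT QUALIFICATIONS FOR TAME PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS AND ALGORITHMIC CONSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order convergence theorems in constrained optimization rely on constraint qualifications (CQs), which are especially restrictive for mathematical programs with complementarity constraints (MPCCs). We prove a geometric second-order theorem that needs no CQ when the constraints are tame, for instance, analytic. The feasible points in any ball split into finitely many manifolds that depend only on the constraints. For every $C^2$ objective, each feasible limit point of the second-order augmented Lagrangian method satisfies the first- and second-order necessary conditions on its manifold. For almost every linear perturbation of the objective, such a point is a local minimizer with quadratic growth unless it has a tangent direction of first-order descent. This exception cannot occur if the multiplier estimates are bounded. It does occur in general: the method can miss Mordukhovich stationarity even for linear constraints. We also show that a smoothed variant with diverging penalty parameters has only approximately Mordukhovich stationary feasible limit points, for all $C^2$ data.

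**Key words.** complementarity constraints, second-order sequential optimality conditions, augmented Lagrangian methods, stratification, o-minimal structures

**AMS subject classifications.** 90C30, 90C33, 90C46, 65K05, 03C64

## 1. Introduction

We study the mathematical program with complementarity constraints

$$
\text{(MPCC)}\qquad
\begin{aligned}
\min_x\ & f(x)\\
\text{s.t. } & g(x)\le 0,\quad h(x)=0,\\
& G(x)\ge 0,\quad H(x)\ge 0,\quad G_i(x)H_i(x)\le 0,\quad i=1,\dots,m,
\end{aligned}
$$

whose data are twice continuously differentiable on $\mathbb R^n$. Its feasible set is denoted by $X$. We allow $m=0$, so standard nonlinear programming is included.

Andreani, Haeser, Secchin, and Silva [3] introduced approximate versions of weak, Clarke, and Mordukhovich stationarity, called AW-, AC-, and AM-stationarity. They found the weakest constraint qualifications (CQs) that turn these into exact conditions. They also proved that the augmented Lagrangian method ALGENCAN reaches AC-stationary points under a Łojasiewicz-type inequality. The extension of complementary and second-order sequential conditions to MPCCs was left as future work.

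CQs are a greater obstacle at second order than at first order. Under the Mangasarian–Fromovitz CQ (MFCQ), even a minimizer may have no multiplier whose Lagrangian Hessian is positive semidefinite on the critical subspace [7]. Convergence theorems therefore use rank conditions [1, 11] or continuity conditions on second-order cones [2, 18]. They yield a weak necessary condition, and the condition on the whole critical cone can fail at limit points even for bound constraints [16]. For MPCCs with unbounded multipliers, the second-order version of ALGENCAN is known to reach M-stationary points under the linear independence condition MPCC-LICQ [6].

The next example shows how curvature information can be lost in the limit.

*Example* 1. For small $v\in\mathbb R^3$, consider

$$
\min\ -\tfrac12x_1^2-x_3-v^Tx\quad\text{s.t.}\quad x_3+x_2\le0,\quad x_3-x_2\le0,\quad x_3+x_1x_2\le0 .
$$

MFCQ holds everywhere. The point $x^*=(-v_1,0,0)$ is a KKT point, and it strictly maximizes the objective along the feasible $x_1$-axis. At $x^k=(-v_1,1/k,0)$ the three constraint gradients are independent. Adding a large multiple of $\sum_j\nabla g_j(x^k)\nabla g_j(x^k)^T$ to the Lagrangian Hessian therefore makes it positive definite. Thus $x^*$ satisfies the second-order sequential condition AKKT2 of [2], for an open set of vectors $v$.

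We show that the algorithm retains more information than this, without any CQ. We assume that the constraints are *tame*, a class that includes analytic functions and $C^2$ semialgebraic functions. Write $f_v(x)=f(x)-v^Tx$. The main results are as follows.

1. In any ball, $X$ has a finite partition into manifolds that is independent of the objective. Feasible limit points of second-order ALGENCAN are second-order critical on their manifolds (Theorems 4.2 and 5.2).
2. For almost every $v$, such a limit point for $f_v$ is a local minimizer with quadratic growth if and only if it has no tangent direction of first-order descent. In particular, when $m=0$, the first-order cone continuity property of [4], which is weaker than MFCQ, suffices for almost every $v$ (Corollary 5.3).
3. If $f$ is also tame, then for almost every $v$ the Hessians of the quadratic penalty function recover the tangent space of the manifold and the Hessian of $f_v$ on it (Theorem 5.4).

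We also settle whether the M-stationarity theorem of [6] extends to linear constraints or to MPCC-MFCQ. It does not (Example 3). A smoothed variant with diverging penalty parameters does have AM-stationary feasible limit points, even without tameness (Theorem 5.5).

Several ingredients come from earlier work. Our sequential condition adapts Haeser's CAKKT2 condition [18], which builds on [5]. First-order links between limits of gradients and stratifications appear in [8, 9, 25]. Our proof follows the wing argument used to construct Thom stratifications [22], combined with Miller's uniform asymptotics [23].

Drusvyatskiy, Ioffe, and Lewis [13] showed that generically tilted semialgebraic problems reduce, near critical points, to smooth problems on manifolds. The last step of the proof of Theorem 4.4 is a version of their reduction. What is new here is that second-order information at nearby infeasible points passes to the manifold, however degenerate the constraints are. In contrast with the genericity results of [10, 27], the constraints are never perturbed.

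Section 2 recalls the background. Section 3 introduces the sequential condition, and section 4 derives its geometric consequences. Algorithms are treated in section 5, and section 6 concludes.

**Notation.** Norms are Euclidean, $a_+=\max\{a,0\}$, and $*$ is the componentwise product. Derivatives are taken with respect to $x$ unless indicated otherwise. The Bouligand tangent cone of $Z$ at $x$ is $T_Z(x)$, and its polar is $\widehat N_Z(x)$. The tangent and normal spaces of a manifold $Y$ are $T_yY$ and $N_yY$.

## 2. Stationarity for MPCCs and tame constraints

Collect the constraints in $F=(g,h,-G,-H):\mathbb R^n\to\mathbb R^p$. The MPCC-Lagrangian is

$$\mathcal L(x,\lambda)=f(x)+\lambda^TF(x),\qquad \lambda=(\lambda^g,\lambda^h,\lambda^G,\lambda^H).$$

For $J\subset\{1,\dots,p\}$, let $X_J=\{x\in X: F_J(x)=0\}$, so that $X_\emptyset=X$. If $J$ indexes the components of $G$ and $H$ that vanish at $x^*$, then $X_J$ is the feasible set of the *tightened problem* at $x^*$. A pair $i$ is *biactive* if $G_i(x^*)=H_i(x^*)=0$.

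**Definition 2.1.** *A point $x^*\in X$ is W-stationary if $\nabla\mathcal L(x^*,\lambda)=0$ for some $\lambda$ with $\lambda^g\ge0$ and $\lambda_j=0$ whenever $F_j(x^*)\neq0$. Such a $\lambda$ is a W-multiplier. The point is*

- *M-stationary if, for some W-multiplier, each biactive pair $(\lambda_i^G,\lambda_i^H)$ is nonnegative or has a zero entry;*
- *S-stationary if, for some W-multiplier, each biactive pair is nonnegative.*

We call $x^*$ *B-stationary on $Z$* if $-\nabla f(x^*)\in\widehat N_Z(x^*)$, and we omit "on $Z$" when $Z=X$. Local minimizers, KKT points, and S-stationary points are B-stationary. A W-stationary point is B-stationary on the feasible set of its tightened problem. None of these implications needs a CQ.

The next definition is an equivalent form of the one in [3].

**Definition 2.2.** *A point $x^*\in X$ is AW-stationary if there are $x^k\to x^*$ and $\lambda^k$ with $\lambda^{g,k}\ge0$, $\nabla\mathcal L(x^k,\lambda^k)\to0$, and $\lambda_j^k\to0$ whenever $F_j(x^*)\ne0$. It is AM-stationary if, in addition, every pair $(\lambda_i^{G,k},\lambda_i^{H,k})$ is nonnegative or has a zero entry.*

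By [3, Theorem 4.3], $x^*$ is *AW-regular* exactly when AW-stationarity at $x^*$ implies W-stationarity for every $C^1$ objective. *AM-regularity* is characterized in the same way. Both hold for affine $F$ and under MPCC-MFCQ, which is MFCQ for the tightened problem. For $m=0$ both reduce to the cone continuity property (CCP), which implies Abadie's CQ [4].

A point $x^*$ of a manifold $Y$ is *critical on $Y$* if $\nabla f(x^*)\in N_{x^*}Y$. In that case the formula

$$\operatorname{Hess}_Yf(x^*)[d]=(f\circ\gamma)''(0)$$

defines a quadratic form on $T_{x^*}Y$, where $\gamma$ is any $C^2$ curve in $Y$ with $\gamma(0)=x^*$ and $\gamma'(0)=d$. The point is *second-order critical on $Y$* if this form is positive semidefinite.

Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. A $C^2$ map is **tame** if its restriction to each ball is definable in this structure. Analytic maps are tame for the globally subanalytic structure. We use the following facts; see [12] for (O1) and (O2).

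**(O1)** Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. A definable function of $t$ has a limit in $[-\infty,\infty]$ as $t\downarrow0$.

**(O2)** Definable sets and functions admit finite $C^3$ cell decompositions. A definable subset of a cell with empty relative interior has smaller dimension, and so does its closure. Given a nonempty open definable $U$, a finite definable partition of $U\times(0,1)$, and finitely many definable functions on it, there are a ball $U'\subset U$ and $t_0>0$ such that $U'\times(0,t_0)$ lies in one piece and the functions are $C^3$ there.

**(O3)** If $\psi:U\times(0,1)\to\mathbb R$ is definable, there are finitely many definable powers $t^r$ with the following property [23]. For each $u$, either $\psi(u,t)=0$ for all small $t$, or one of the quotients $\psi(u,t)/t^r$ has a finite nonzero limit as $t\downarrow0$.

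**(O4)** If $\Psi\ge0$ is definable and $C^1$, and $\Psi(x^*)=0$, then $\Psi^\alpha\le C\|\nabla\Psi\|$ near $x^*$ for some $\alpha\in(0,1)$ and $C>0$ [21].

## 3. A second-order sequential optimality condition

To include relaxation methods, we let constraints depend on one parameter. A *family* is a finite list $c=(c_j(x,t))_j$ of functions on $\mathbb R^n\times(0,1)$ that are $C^2$ in $x$. It is *tame* if it is definable on $B\times(0,1)$ for every ball $B$. A list that does not depend on $t$, such as $F$, is also a family.

**Definition 3.1.** *A point $x^*$ is a first-order $c$-point of $f$ if there are $x^k\to x^*$, $t_k\downarrow0$, and $\lambda^k$ such that, with $c_j$ and its derivatives evaluated at $(x^k,t_k)$,*

$$
\nabla f(x^k)+\sum_j\lambda_j^k\nabla c_j\to0,\qquad \lambda_j^kc_j\to0\quad\forall j. \tag{3.1}
$$

*It is a second-order $c$-point if, for the same sequences, there are also $\theta^k\ge0$ and $\varepsilon_k\to0$ with*

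$$
\nabla^2f(x^k)+\sum_j\lambda_j^k\nabla^2c_j+\sum_j\theta_j^k\nabla c_j\nabla c_j^T\succeq-\varepsilon_kI,\qquad \theta_j^kc_j^2\to0\quad\forall j. \tag{3.2}
$$

*A feasible second-order $F$-point with $\lambda^{g,k}\ge0$ is called CAW2-stationary.*

CAW2-stationarity implies AW-stationarity. The requirement $\theta_j^kc_j^2\to0$, taken from [18], limits the weights that were free in Example 1.

**Theorem 3.2.** *Every local minimizer of* (MPCC) *is CAW2-stationary.*

*Proof.* Let $x^*$ be a local minimizer. Let $J$ index $h$ and the components of $G$ and $H$ that vanish at $x^*$. The function $\Psi=\sum_j(g_j)_+^4+\sum_{j\in J}F_j^4$ is $C^2$, and its zeros near $x^*$ are feasible.

Let $x^k$ minimize $f(x)+\|x-x^*\|^4+k\Psi(x)$ on a small closed ball around $x^*$. Then

$$f(x^k)+\|x^k-x^*\|^4+k\Psi(x^k)\le f(x^*).$$

Every limit point of $\{x^k\}$ is therefore feasible, and hence equals $x^*$. The same inequality now gives $k\Psi(x^k)\to0$.

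Put $z_j=g_j(x^k)_+$ for the components of $g$, $z_j=F_j(x^k)$ for $j\in J$, and $z_j=0$ otherwise. The unconstrained optimality conditions at $x^k$ give (3.1) and (3.2) with $\lambda_j^k=4kz_j^3$ and $\theta_j^k=12kz_j^2$. ∎

Viewed as a standard nonlinear program, (MPCC) has the constraint list $c^0=(F,G*H)$. The next result extends [3, Theorem 3.8] to second order.

**Theorem 3.3.** *Let $x^*\in X$ be a first-order $c^0$-point with nonnegative inequality multipliers. Then it is a first-order $F$-point. If* (3.2) *also holds for $c^0$, then $x^*$ is CAW2-stationary.*

*Proof.* Fix a pair and drop the indexes $i$ and $k$. Let $\eta\ge0$ be the multiplier of $GH$. Subtract $\eta H$ from the multiplier of $-G$ and $\eta G$ from that of $-H$. This absorbs $\eta\nabla(GH)$, and it preserves (3.1) because $\eta GH\to0$.

Let $\theta$ be the weight of $GH$ in (3.2). The Hessian terms that remain to be absorbed satisfy, for every $\sigma>0$,

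$$
\begin{aligned}
&\eta(\nabla G\nabla H^T+\nabla H\nabla G^T)+\theta\nabla(GH)\nabla(GH)^T\\
&\qquad\preceq(\eta\sigma+2\theta H^2)\nabla G\nabla G^T+(\eta/\sigma+2\theta G^2)\nabla H\nabla H^T.
\end{aligned}
$$

Choose $\sigma$ with $\eta(\sigma G^2+H^2/\sigma)\le2\eta|GH|+1/k$. Since $\theta G^2H^2\to0$, the two new weights, multiplied by $G^2$ and $H^2$ respectively, tend to zero. ∎

## 4. From approximate to exact second-order stationarity

Throughout this section $F$ is tame. The idea is to approximate a manifold of feasible points by nearby manifolds along which the first two derivatives of each constraint are bounded by a multiple of its value. The products in (3.1) and (3.2) then remove all constraint terms, even if multipliers and weights are unbounded.

**Lemma 4.1.** *Let $U\subset\mathbb R^\ell$ be nonempty, open, and definable, and let $\psi:U\times(0,1)\to\mathbb R$ be definable. There are a ball $U'\subset U$ and $t_0>0$ such that $\psi$ is $C^3$ on $U'\times(0,t_0)$ and the following hold.*

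1. *If $\psi(u,t)$ has a finite limit $\psi_0(u)$ for every $u$, then $\psi(\cdot,t)\to\psi_0$ uniformly on $U'$ as $t\downarrow0$, together with the first two derivatives in $u$.*
2. *For some $C$, we have $\|\nabla_u\psi\|+\|\nabla_u^2\psi\|\le C|\psi|$ on $U'\times(0,t_0)$.*

*Proof.* By (O2), assume that $\psi$ is $C^3$. Let $\chi$ be $\psi$ or one of its partial derivatives in $u$ of order at most two. After shrinking the domain, $\partial_t\chi$ has constant sign, and $\lim_{t\downarrow0}\chi(\cdot,t)$ is either finite and continuous or identically $+\infty$ or $-\infty$. By Dini's theorem, the convergence is uniform on a smaller ball.

If a function has a finite pointwise limit, the mean value theorem prevents its partial derivatives from tending uniformly to infinity. Applying this twice shows that all the limits are finite in item 1. Uniform convergence identifies them with the derivatives of $\psi_0$.

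For item 2, use (O2) and (O3) to shrink the domain so that either $\psi\equiv0$, or $\psi/t^r$ has a finite nonzero pointwise limit for one fixed $r$. In the second case, apply item 1 to $\psi/t^r$. On a smaller domain this quotient is bounded away from zero and has bounded first and second derivatives in $u$. ∎

**Theorem 4.2.** *Let $F$ be tame, $c$ a tame family, and $B$ an open ball. Then $X\cap B$ has a finite partition into definable $C^3$ submanifolds, called strata, on each of which every $F_j$ vanishes either identically or nowhere. Moreover, for each stratum $Y$, each $y\in Y$, and each $C^2$ function $f$, the following hold.*

1. *If $y$ is a first-order $c$-point of $f$, then it is critical on $Y$.*
2. *If $y$ is a second-order $c$-point of $f$, then it is second-order critical on $Y$.*
3. *Suppose that $Y\subset X_J$, and that $z^k\in X_J$ and $y^k\in Y$ both tend to $y$, with $z^k\neq y^k$. Then all limit points of $(z^k-y^k)/\|z^k-y^k\|$ belong to $T_{X_J}(y)$.*

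Item 3 is a form of Hironaka's normal pseudo-flatness [19]. It is needed only for Theorem 4.4.

*Proof.* **Step 1: definability.** Whether $y$ is a second-order $c$-point depends on $f$ only through $\xi=\nabla f(y)$ and $A=\nabla^2f(y)$. For $x\in B$, $\lambda$, and $\theta\ge0$, put

$$
b=\xi+\sum_j\lambda_j\nabla c_j,\qquad M=A+\sum_j\lambda_j\nabla^2c_j+\sum_j\theta_j\nabla c_j\nabla c_j^T,
$$

with $c_j$ evaluated at $(x,t)$. Define the residual

$$
e=\|x-y\|+\|b\|+\sum_j|\lambda_jc_j|+\sum_j\theta_jc_j^2+(-\lambda_{\min}(M))_+ , \tag{4.1}
$$

where $\lambda_{\min}$ denotes the least eigenvalue. Its infimum over $(x,\lambda,\theta)$ is a definable function $e^*(y,\xi,A,t)$.

The point $y$ is a second-order $c$-point exactly when $\liminf_{t\downarrow0}e^*=0$. By (O1), this means $\lim_{t\downarrow0}e^*=0$. First-order $c$-points are described in the same way, without the last two terms of (4.1). Hence, in any definable $C^3$ cell $Y\subset X\cap B$, the set of points at which a given item fails is definable. The next two steps show that this set has empty interior in $Y$. All items are trivial if $\dim Y=0$, so let $\ell=\dim Y>0$.

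**Step 2: items 1 and 2.** Suppose that item 2 fails throughout $\pi(U)$, where $\pi:U\to Y$ is a definable $C^3$ parametrization of a nonempty open subset of $Y$. Choose definably data $(\xi(u),A(u))$ that witness the failure at $\pi(u)$. Then choose definably $x(u,t)$, $\lambda(u,t)$, and $\theta(u,t)$ with $e\le e^*+t$. For each $u$, the residual tends to zero as $t\downarrow0$. In particular, $x(u,t)\to\pi(u)$.

Apply item 1 of Lemma 4.1 successively to the coordinates of $x(u,t)$, and item 2 to the functions $c_j(x(u,t),t)$. Fix $u$ in the resulting ball and let $a\in\mathbb R^\ell$ be arbitrary. Consider the curves

$$\gamma_t(s)=x(u+sa,t),\qquad\gamma(s)=\pi(u+sa).$$

Their derivatives satisfy $d_t:=\gamma_t'(0)\to d:=\gamma'(0)$ and $w_t:=\gamma_t''(0)\to w:=\gamma''(0)$. Differentiating $c_j(\gamma_t(s),t)$ twice at $s=0$ and using the lemma gives

$$
|\nabla c_j^Td_t|+|d_t^T\nabla^2c_j\,d_t+\nabla c_j^Tw_t|\le C|c_j| \tag{4.2}
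$$

at $(x(u,t),t)$, with $C$ independent of small $t$. By (4.1) and (4.2),

$$
\xi^Td_t=b^Td_t-\sum_j\lambda_j\nabla c_j^Td_t\to0. \tag{4.3}
$$

Similarly,

$$
\begin{aligned}
d_t^TAd_t+\xi^Tw_t={}&d_t^TMd_t+b^Tw_t\\
&-\sum_j\lambda_j\big(d_t^T\nabla^2c_j\,d_t+\nabla c_j^Tw_t\big)-\sum_j\theta_j(\nabla c_j^Td_t)^2 .
\end{aligned}
$$

The first term on the right has nonnegative lower limit, and the other three tend to zero. Thus $\xi^Td=0$ and $d^TAd+\xi^Tw\ge0$.

For any $f$ with gradient $\xi$ and Hessian $A$ at $\pi(u)$, these two numbers are $(f\circ\gamma)'(0)$ and $(f\circ\gamma)''(0)$. Since $a$ was arbitrary, $\pi(u)$ is second-order critical on $Y$, contrary to the choice of $(\xi,A)$. For item 1, use the shorter residual and stop at (4.3).

**Step 3: item 3.** Suppose that item 3 fails throughout $\pi(U)$ for a fixed $J$. Choose definably a limit direction $\nu(u)\notin T_{X_J}(\pi(u))$. Then choose definably $z(u,t)\in X_J$ and $q(u,t)\in U$ with $z\ne\pi(q)$ and

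$$
\|z-\pi(u)\|+\|q-u\|+\left\|\frac{z-\pi(q)}{\|z-\pi(q)\|}-\nu(u)\right\|<t .
$$

By (O2), there is a ball with center $u_0$ on which $\nu$ and $q(\cdot,t)$ are continuous for all small $t$. The map $u\mapsto u_0+u-q(u,t)$ sends the closed ball of radius $t$ around $u_0$ into itself. Brouwer's theorem gives $u_t\to u_0$ with $q(u_t,t)=u_0$.

The points $z(u_t,t)\in X_J$ then approach $\pi(u_0)$ in the direction $\nu(u_0)$. Hence $\nu(u_0)\in T_{X_J}(\pi(u_0))$, a contradiction.

**Step 4: the partition.** Decompose $X\cap B$ into $C^3$ cells on which the signs of all $F_j$ are constant. From each cell remove the relative closure of the set where some item fails. The remainder is open in the cell and satisfies all three items, because they depend only on the manifold near $y$. The removed set has smaller dimension than the cell. Decompose it into cells and repeat. The process ends after at most $n+1$ rounds. ∎

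When multipliers exist at the limit, the conclusion has a Lagrangian form.

**Corollary 4.3.** *Let $F$ be tame, and take the strata for $c=F$. If $x^*\in Y$ is CAW2-stationary, then $\nabla^2\mathcal L(x^*,\lambda)$ is positive semidefinite on $T_{x^*}Y$ for every W-multiplier $\lambda$.*

*Proof.* The constraints active at $x^*$ vanish on $Y$, so $\mathcal L(\cdot,\lambda)=f$ on $Y$. Since $\nabla\mathcal L(x^*,\lambda)=0$,

$$d^T\nabla^2\mathcal L(x^*,\lambda)d=\operatorname{Hess}_Yf(x^*)[d]\qquad\forall d\in T_{x^*}Y. \tag{4.4}$$

Now apply Theorem 4.2. ∎

For a particular objective, the stratum may be too small to detect every direction of negative curvature. The next theorem shows that, at B-stationary points, this happens only for a null set of linear perturbations.

**Theorem 4.4.** *Let $F$ be tame, $c$ a tame family, and $f$ any $C^2$ function. For almost every $v\in\mathbb R^n$, the following holds for all sets $Z=X_J$. If $x^*\in Z$ is a second-order $c$-point of $f_v$ and is B-stationary on $Z$ for $f_v$, then for some $\alpha>0$,*

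$$f_v(z)\ge f_v(x^*)+\alpha\|z-x^*\|^2\qquad\text{for all } z\in Z\text{ near }x^*. \tag{4.5}$$

*Moreover, $\{d\in T_Z(x^*):\nabla f_v(x^*)^Td=0\}$ is a subspace, on which the Lagrangian Hessian is positive definite for every W-multiplier.*

*Proof.* Countably many balls cover $\mathbb R^n$, and each has finitely many strata. It therefore suffices to treat one set $Z$ and one stratum $Y\subset Z$. We exclude two null sets of vectors $v$.

First, let $\pi$ be a local parametrization of $Y$. Criticality of $f_v$ on $Y$ is expressed by

$$D\pi(u)^T\big(\nabla f(\pi(u))-v\big)=0. \tag{4.6}$$

The derivative of the left side in $v$ is surjective, so the solutions $(u,v)$ form an $n$-dimensional $C^1$ manifold. Its projection to $v$ is singular exactly where $\nabla^2(f_v\circ\pi)(u)$ is singular. By Sard's theorem, for almost every $v$ all critical points of $f_v$ on $Y$ have nonsingular Hessians.

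Second, for $y\in Y$ the closed convex cone $\widehat N_Z(y)$ lies in $N_yY$. Consider the pairs $(y,\zeta)$ with $\zeta$ on the boundary of $\widehat N_Z(y)$ relative to $N_yY$. They form a definable set of dimension less than $n$, because each fiber has dimension less than $n-\dim Y$. Its image under the $C^1$ map $(y,\zeta)\mapsto\nabla f(y)+\zeta$ is null.

Take $v$ outside these two sets, and let $x^*\in Y$ be as in the statement. Theorem 4.2 and the first exclusion show that $\operatorname{Hess}_Yf_v(x^*)$ is positive definite. By B-stationarity and the second exclusion, $-\nabla f_v(x^*)$ is interior to $\widehat N_Z(x^*)$ relative to $N_{x^*}Y$. Let $\Pi$ be the orthogonal projection onto $N_{x^*}Y$. Then, for some $\beta>0$,

$$\nabla f_v(x^*)^Td\ge3\beta\|\Pi d\|\qquad\forall d\in T_Z(x^*). \tag{4.7}$$

The cone in the statement therefore equals $T_{x^*}Y$, and (4.4) proves the last assertion.

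For $z\in Z$ near $x^*$, let $y$ be a nearest point to $z$ in a fixed compact neighborhood of $x^*$ in $Y$. As $z\to x^*$, we have $y\to x^*$, and eventually $z-y\in N_yY$. By item 3 of Theorem 4.2, all limits of $(z-y)/\|z-y\|$ lie in $T_Z(x^*)\cap N_{x^*}Y$. Hence (4.7) gives $\nabla f_v(x^*)^T(z-y)\ge2\beta\|z-y\|$ for $z$ close to $x^*$. By continuity of the gradient,

$$f_v(z)-f_v(y)\ge\beta\|z-y\|.$$

Positive definiteness gives $f_v(y)-f_v(x^*)\ge\beta'\|y-x^*\|^2$ for some $\beta'>0$. Adding these inequalities proves (4.5). ∎

Theorems 3.2 and 4.4 give a characterization of local minimizers.

**Corollary 4.5.** *Let $F$ be tame and $f\in C^2$. For almost every $v$, a feasible point is a local minimizer of $f_v$ on $X$ if and only if it is both B-stationary and CAW2-stationary.*

Smoothness cannot replace tameness in these results.

*Example* 2. Consider the $C^\infty$ equality constraints $h_1=\exp(-e^{x_2}/x_1^2)$ and $h_2=\exp(-1/x_1^2)$, extended by zero on the feasible line $x_1=0$. Fix $x_2$, and put $p_j=\nabla\log h_j$ at $(t,x_2)$. Then

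$$(1,0)=\tfrac12t^3p_2,\qquad(0,1)=t^2(p_2-e^{-x_2}p_1).$$

For any $f\in C^2$ we can therefore solve $\nabla f+\sum_j\lambda_j\nabla h_j=0$ with $\lambda_jh_j=O(t^2)$. The same identities show that $\sum_jp_jp_j^T\succeq\kappa t^{-4}I$ for some $\kappa>0$. Also, $\nabla^2h_j/h_j=p_jp_j^T+O(t^{-4})$.

With $\theta_j=t/h_j^2$, the matrix in (3.2) is at least $(\kappa t^{-3}/2-O(t^{-2}))I$. Thus every feasible point is CAW2-stationary for every objective. The conclusion of Theorem 4.2 fails for $f=x_2$, and that of Corollary 4.5 fails for $f=-x_2^2/2$.

## 5. Algorithmic consequences

### 5.1. The second-order augmented Lagrangian method

Let $c$ be a list of equality and inequality constraints. Given $\rho>0$ and multiplier estimates $\mu$, nonnegative for inequalities, put $V_j=c_j$ for equalities and $V_j=\max\{c_j,-\mu_j/\rho\}$ for inequalities. Let $\nu=\mu+\rho V$. The Powell–Hestenes–Rockafellar augmented Lagrangian and its gradient are

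$$L_\rho(x,\mu)=f(x)+\frac{\|\nu\|^2}{2\rho},\qquad\nabla L_\rho=\nabla f+\sum_j\nu_j\nabla c_j .$$

Following [1], define the approximate Hessian

$$
\nabla^2_\varepsilon L_\rho=\nabla^2f+\sum_j\nu_j\nabla^2c_j+\rho\sum_{j\in I_\varepsilon}\nabla c_j\nabla c_j^T,
$$

where $I_\varepsilon$ contains the equalities and the inequalities with $\mu_j+\rho c_j\ge-\varepsilon\sqrt\rho$. The subproblem test is

$$
\|\nabla L_\rho(x,\mu)\|\le\varepsilon,\qquad\nabla^2_\varepsilon L_\rho(x,\mu)\succeq-\varepsilon I. \tag{5.1}
$$

**Algorithm 5.1 (second-order ALGENCAN).** Use the list $c=c^0$. Fix $\gamma>1$, $\tau\in(0,1)$, $\rho_1>0$, tolerances $\varepsilon_k\downarrow0$, and a compact box of admissible multiplier estimates containing $\mu^1$. For $k=1,2,\dots$:

*Step 1.* Find $x^k$ satisfying (5.1) with $(\rho_k,\mu^k,\varepsilon_k)$. Let $V^k$ and $\nu^k$ be the corresponding vectors.

*Step 2.* Keep $\rho_{k+1}=\rho_k$ if $k>1$ and $\|V^k\|\le\tau\|V^{k-1}\|$. Otherwise set $\rho_{k+1}=\gamma\rho_k$.

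*Step 3.* Choose $\mu^{k+1}$ in the box, for instance by projecting $\nu^k$ onto it.

The next lemma is the argument of [5]. Its use for the second-order method follows [18].

**Lemma 5.1.** *Let $c$ be tame, $x^k\to x^*$, $c_J(x^*)=0$, and $\rho_k>0$. If $\rho_k\sum_{j\in J}c_j(x^k)\nabla c_j(x^k)$ is bounded, then $\rho_k\|c_J(x^k)\|^2\to0$.*

*Proof.* Apply (O4) to $\Psi=\frac12\|c_J\|^2$. At $x^k$ it gives $\rho_k\Psi\le C\rho_k\|\nabla\Psi\|\Psi^{1-\alpha}\to0$. ∎

**Theorem 5.2.** *Let $F$ be tame and $f\in C^2$. Every feasible limit point of Algorithm* 5.1 *is CAW2-stationary. Hence it is second-order critical on its stratum, for the partition that Theorem* 4.2 *associates with $F$ and any ball containing the point.*

*Proof.* Pass to a subsequence with $x^k\to x^*\in X$ on which $J=\{j:V_j^k=c_j(x^k)\}$ is constant. We have $V^k\to0$. This follows from Step 2 if $\{\rho_k\}$ is bounded, and from feasibility of $x^*$ otherwise. In particular, $c_J(x^*)=0$.

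Since $\nu_j^k=0$ outside $J$ and $\{\mu^k\}$ is bounded, (5.1) allows us to apply Lemma 5.1. For $j\notin J$ we have $\rho_k(V_j^k)^2=|\mu_j^kV_j^k|\to0$. Thus $\rho_k\|V^k\|^2\to0$, and

$$\nu_j^kc_j(x^k)=\nu_j^kV_j^k=\mu_j^kV_j^k+\rho_k(V_j^k)^2\to0.$$

For $j\in I_{\varepsilon_k}$ we have $|c_j(x^k)-V_j^k|\le\varepsilon_k/\sqrt{\rho_k}$. Therefore (3.2) holds with $\theta_j^k=\rho_k$ on $I_{\varepsilon_k}$ and $\theta_j^k=0$ elsewhere. Apply Theorems 3.3 and 4.2. ∎

**Corollary 5.3.** *Let $F$ be tame and $f\in C^2$. For almost every $v$, the following statements hold for each feasible limit point $x^*$ of each run of Algorithm* 5.1 *on $f_v$.*

1. *The point $x^*$ is a local minimizer with quadratic growth if and only if it is B-stationary. This is the case if $\{\nu^k\}$ is bounded along a subsequence converging to $x^*$.*
2. *If $x^*$ is AW-regular, it is a local minimizer with quadratic growth of its tightened problem. If, in addition, no pair is biactive, the same holds for* (MPCC).
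3. *If $m=0$ and CCP holds at $x^*$, then $x^*$ is a KKT point. Every KKT multiplier satisfies the second-order sufficient condition on the whole critical cone.*

*Proof.* The equivalence in item 1 follows from Theorems 4.4 and 5.2. Bounded multipliers have a limit point, which is a KKT multiplier. In item 2, $x^*$ is W-stationary, so Theorem 4.4 applies to the tightened feasible set. Without biactive pairs, that set coincides with $X$ near $x^*$. In item 3, CCP gives the KKT conditions and Abadie's CQ, so the cone in Theorem 4.4 is the usual critical cone. ∎

The strata were obtained by an existence argument. Nevertheless, for almost every $v$, their relevant tangent spaces can be read from the iterates of the quadratic penalty method. Let $\Phi$ be half the sum of the squared violations of the constraints $c^0$, so that $L_\rho(\cdot,0)=f+\rho\Phi$. Under linear independence and strict complementarity, the following behavior of the Hessians is classical [24].

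**Theorem 5.4.** *Let $F$ and $f$ be tame, and fix the strata associated with $F$ in a ball $B$. For almost every $v$, the following holds. Suppose that $\rho_k\to\infty$, $x^k\to x^*$, and $\nabla(f_v+\rho_k\Phi)(x^k)\to0$, where $x^*$ belongs to a stratum $Y$. Then $M_k=\nabla^2(f_v+\rho_k\Phi)(x^k)$ exists and is nonsingular for large $k$, and*

$$M_k^{-1}\to QR^{-1}Q^T.$$

*Here the columns of $Q$ form an orthonormal basis of $T_{x^*}Y$, and $R$ is the nonsingular matrix of $\operatorname{Hess}_Yf_v(x^*)$ in this basis. The limit is zero if $\dim Y=0$.*

Thus $\dim Y$ eigenvalues of $M_k$ converge to those of $R$, and the others tend to infinity in absolute value.

*Proof.* The conclusion can be written as an $\varepsilon$–$\delta$ statement, so the set of $v$ for which it fails is definable. It suffices to show that every ball $U$ contains a smaller ball on which it holds.

Write $P_t=f+\Phi/t$. In $B$, the function $\Phi$ is $C^2$ outside a relatively closed definable set $S$ of dimension less than $n$. For each $t$, the values of $\nabla P_t$ on $S$ and at points with singular Hessian form a null set. By (O2), we may shrink $U$ so that none of these values lies in $U$ when $0<t<t_0$.

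The solutions in $B$ of $\nabla P_t(x)=v$ are then isolated, and hence finite in number. After further shrinking, they are given by definable $C^3$ maps $x_1(v,t),\dots,x_N(v,t)$. Differentiation gives

$$D_vx_i(v,t)=\nabla^2P_t(x_i(v,t))^{-1}.$$

By (O1) and Lemma 4.1, we may assume that each $x_i(\cdot,t)$ converges in $C^1$ to a map $\bar x_i$. We may also assume that each $\bar x_i(U)$ either misses $X\cap B$ or lies in one stratum $Y$.

Consider the second case. Along a suitable sequence $t\downarrow0$, the set of constraints violated at $x_i(v,t)$ is constant. Lemma 5.1 and Theorem 3.3 then show that $\bar x_i(v)$ is a first-order $F$-point of $f_v$. By Theorem 4.2, it is critical on $Y$, for every $v\in U$. Write $\bar x_i=\pi\circ u$ locally and differentiate (4.6):

$$\nabla^2(f_v\circ\pi)\,Du=D\pi^T.$$

The right side has full row rank. Hence the Hessian is nonsingular and $D\bar x_i=D\pi\,Du=QR^{-1}Q^T$.

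Finally, let $\{x^k\}$ be as in the statement, with $v\in U$. Put $t_k=1/\rho_k$ and $v^k=\nabla P_{t_k}(x^k)\to v$. For large $k$ we have $x^k=x_{i_k}(v^k,t_k)$, and uniform convergence forces $\bar x_{i_k}(v)=x^*$. Convergence in $C^1$ now gives the stated limit. ∎

B-stationarity cannot be dropped from item 1 of Corollary 5.3. In fact, the method may fail to reach M-stationarity.

*Example* 3. Consider

$$
\min\ -x_1-x_2+x_3\quad\text{s.t.}\quad\pm\tfrac12(x_1-x_2)-x_3\le0,\quad x_1\ge0,\quad x_2\ge0,\quad x_1x_2\le0.
$$

Here $F$ is linear and MPCC-MFCQ holds at the origin. Every W-multiplier there satisfies $\lambda_1^g+\lambda_2^g=1$, and $\lambda^G,\lambda^H$ equal $-1\pm\frac12(\lambda_1^g-\lambda_2^g)$. Both are negative, so the origin is not M-stationary. The vector $(2,0,1)$ is a feasible descent direction.

Use the multiplier box $[0,1]^5$. Take $\mu^g=(\frac12,\frac12)$, $\mu^G=\mu^H=0$, and the estimate $1$ for the product constraint. Let $t>0$ solve $(1+\rho t^2)t=1$. Then $(t,t,0)$ is a critical point of $L_\rho$, with Hessian form

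$$
\tfrac12\left(\rho-\tfrac1t\right)(d_1-d_2)^2+\left(\rho t^2+\tfrac1{2t}\right)(d_1+d_2)^2+2\rho d_3^2 .
$$

As $\rho\to\infty$, we have $\rho t^3\to1$, so this form is positive definite for large $\rho$. The projected update leaves $\mu$ unchanged. Since $\|V\|=t^2$ depends only on $\rho$, Step 2 forces $\rho_k\to\infty$.

For large $\rho_1$, we obtain a run of Algorithm 5.1 that consists of strict local minimizers of the subproblems and converges to the origin. The same happens for every small $v$: choose $\mu_1^g+\mu_2^g=1-v_3$, $\mu_1^g-\mu_2^g=v_1-v_2$, and $(1+\rho t^2)t=1+(v_1+v_2)/2$.

### 5.2. A smoothed augmented Lagrangian method

In Example 3, the product constraint supplies negative curvature of order $\rho^{1/3}$. The other constraints hide it with positive curvature of order $\rho$. We now modify the function so that the negative curvature dominates.

Methods that keep complementarity explicit in the subproblems are known to reach AM-stationarity [17, 20]. Our subproblems are unconstrained and continuously differentiable, as in [28], where a different smoothing is used. We take the smoothed minimum familiar from [14],

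$$\varphi_\delta(a,b)=\tfrac12\Big(a+b-\sqrt{(a-b)^2+\delta^2}\Big).$$

Under MPCC-LICQ, the use of negative curvature to control multiplier signs goes back to [15, 26].

**Algorithm 5.2.** Choose $\rho_k\to\infty$, $\varepsilon_k\downarrow0$, and $\delta_k>0$ with $\rho_k^2\delta_k\to0$. For $k=1,2,\dots$:

*Step 1.* Choose $\mu^k$ in a fixed bounded subset of $\mathbb R^p$. Put $u=F+\mu^k/\rho_k$, $a=-u^G$, and $b=-u^H$.

*Step 2.* Find $x^k$ satisfying (5.1), with $\rho_k$, $\varepsilon_k$, and zero multiplier estimates, for the constraints

$$u^h=0,\qquad u^g,u^G,u^H\le0,\qquad\varphi_{\delta_k}(a_i,b_i)\le0,\quad i=1,\dots,m.$$

**Theorem 5.5.** *For arbitrary $C^2$ data, every feasible limit point of Algorithm* 5.2 *is AM-stationary. If $F$ is tame, it is also CAW2-stationary.*

*Proof.* Pass to a subsequence converging to $x^*\in X$ and drop the index $k$. By taking a further subsequence and exchanging $G_i$ with $H_i$ where necessary, assume that $a_i\le b_i$ at every iterate. Let $J$ index $h$, all components of $-G$, and all other components with $u_j\ge0$. We may assume that $J$ is constant. Feasibility gives $F_J(x^*)=0$.

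Set $\lambda_j=\rho u_j$ on $J$ and $\lambda_j=0$ elsewhere. Then $\lambda^g\ge0$. If $b_i\le0$, both $\lambda_i^G$ and $\lambda_i^H$ are nonnegative; otherwise $\lambda_i^H=0$. For AM-stationarity it remains to show that $\nabla\mathcal L(x,\lambda)\to0$.

Fix a pair and drop its index. Define

$$
r=\sqrt{(a-b)^2+\delta^2},\quad\beta=\partial_b\varphi_\delta\in(0,\tfrac12],\quad\kappa=\frac{\delta^2}{2r^3},\quad\eta=\rho(\varphi_\delta)_+,\quad e=\nabla G-\nabla H .
$$

As a function of $x$, $\varphi_\delta(a,b)$ has gradient $\nabla G-\beta e$ and Hessian

$$(1-\beta)\nabla^2G+\beta\nabla^2H-\kappa ee^T.$$

From $\beta(1-\beta)=\delta^2/(4r^2)$ and $r\ge\delta$ we obtain

$$\beta\le\frac{\delta^2}{2r^2},\qquad\beta^2\le\frac{\kappa\delta}2. \tag{5.2}$$

The approximate Hessian in (5.1) equals a matrix of norm $O(\rho)$ minus $\sum_i\eta_i\kappa_ie_ie_i^T$. The test therefore implies $\eta\kappa\|e\|^2=O(\rho)$ for each pair. Since $\eta=O(\rho)$, (5.2) gives

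$$(\eta\beta\|e\|)^2=O(\rho^2\delta)\to0. \tag{5.3}$$

Compare the subproblem gradient with $\nabla\mathcal L(x,\lambda)$. The contributions of $g$, $h$, and the pairs with $a\le0$ agree. A pair with $a>0$ contributes $\eta(\nabla G-\beta e)$ to the former and $\rho a\nabla G$ to the latter. Since $a-\delta/2\le\varphi_\delta\le a$, we have $|\eta-\rho a|\le\rho\delta/2\to0$. With (5.3), this proves AM-stationarity.

Now let $F$ be tame. Since $\lambda_J=\mu_J+\rho F_J$, Lemma 5.1 gives $\rho F_j^2\to0$ for $j\in J$. Any other constraint $u_j$ counted in $I_\varepsilon$ satisfies $|u_j|\le\varepsilon/\sqrt\rho$, so $\rho F_j^2\le2\varepsilon^2+2\mu_j^2/\rho\to0$. Thus the multipliers and weights contributed by the constraints $u_j$ satisfy the product conditions in (3.1) and (3.2) for the list $F$.

For each pair, we have $\rho G^2\to0$ and $H=(b-a)+G+O(1/\rho)$. Also, $\beta(b-a)^2\le\delta^2/2$ by (5.2). Hence

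$$\omega:=\rho\big((1-\beta)G^2+\beta H^2\big)\to0.$$

The constraint $\varphi_\delta$ adds $-\eta(1-\beta)$ and $-\eta\beta$ to the multipliers of $-G$ and $-H$. As $\eta/\sqrt\rho\le\sqrt\rho\,|a|\to0$,

$$\eta\big((1-\beta)|G|+\beta|H|\big)\le(\eta/\sqrt\rho)\sqrt\omega\to0.$$

Finally, discard the terms $-\eta\kappa ee^T$ from the approximate Hessian, and use

$$\rho\nabla\varphi_\delta\nabla\varphi_\delta^T\preceq\rho(1-\beta)\nabla G\nabla G^T+\rho\beta\nabla H\nabla H^T.$$

Both changes increase the matrix, and the added weights are admissible because $\omega\to0$. The multipliers of the subproblem therefore certify CAW2-stationarity. ∎

In particular, feasible limit points are M-stationary under AM-regularity, which covers Example 3. To obtain minimizers we use *partial MPCC-LICQ* [29]: no gradient of a biactive $G_i$ or $H_i$ lies in the span of the remaining active gradients of $F$. This condition permits arbitrary dependence among the other constraints.

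**Corollary 5.6.** *Let $F$ be tame and $f\in C^2$. For almost every $v$, each feasible limit point of Algorithm* 5.2 *on $f_v$ that satisfies AM-regularity and partial MPCC-LICQ is S-stationary and is a local minimizer with quadratic growth.*

*Proof.* At a point $y$ of a stratum $Y$, all active gradients lie in $N_yY$. Consider the pairs $(y,\zeta)$ for which $\zeta$ lies in a proper subspace of $N_yY$ spanned by some of these gradients. They form a definable set of dimension less than $n$. Exclude its image under $(y,\zeta)\mapsto\nabla f(y)+\zeta$, together with the null set of Theorem 4.4.

The limit point $x^*$ is M-stationary by Theorem 5.5. If a biactive multiplier vanished, partial MPCC-LICQ would place $-\nabla f_v(x^*)$ in one of the excluded subspaces. All biactive multipliers are therefore positive. Thus $x^*$ is S-stationary, hence B-stationary, and Theorem 4.4 applies. ∎

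### 5.3. Other methods

The parameter in Definition 3.1 covers relaxation methods. Suppose that a tame family $c(\cdot,t)$ describes the relaxed constraints. For tame $F$, an example is Scholtes' family [26], which consists of $F$ and the functions $G_iH_i-t$.

Let $x^k\to x^*\in X$ be KKT points of the relaxed problems with $t_k\downarrow0$. Assume that their Lagrangian Hessians are positive semidefinite on the null spaces of the active gradients. After adding $I/k$, each Hessian is positive definite on that null space. By Finsler's lemma, large weights on the active constraints then give the matrix inequality in (3.2). All the products in (3.1) and (3.2) vanish.

Hence $x^*$ is a second-order $c$-point, and Theorems 4.2 and 4.4 apply without a CQ at $x^*$.

## 6. Conclusions

For tame constraints, the curvature test of the second-order augmented Lagrangian method survives at feasible limit points without any CQ. It gives second-order criticality on a fixed stratification of the feasible set. For almost every linear perturbation of the objective, first-order descent is then the only possible obstruction to local minimality.

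These results have limits. They concern feasible limit points and do not guarantee that one exists. Theorem 4.2 gives no stationarity information on zero-dimensional strata, and we have not shown that either algorithm reaches B-stationarity in general. Examples 2 and 3 show that tameness cannot be replaced by smoothness and that the first-order obstruction is real. It remains to find checkable conditions that identify the stratum at a prescribed point, and to extend Theorem 5.4 to varying multiplier estimates.
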